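# The order of determinacy of smooth solutions in parametric polyhedral programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $K(t)$ be the solution set of finitely many linear inequalities in $\mathbb R^n$ whose coefficients are polynomials in $t\in\mathbb R^d$. We show that there is an integer $N$, computable from the dimensions and the degree of the system, such that $K$ has a $C^\infty$ selection on an open set as soon as it has a $C^N$ selection there. It is even enough that the system can be solved at each point up to an error of order $N$. Hence smooth solvability of systems with rational data is decidable. These facts follow from an analogue of Hoffman's error bound for analytic germs, valid for every finite system with analytic coefficients. For consistent systems with one parameter and a positive lower limit of the Hoffman constant, this bound loses at most one order. In general, however, $N$ has no primitive recursive bound. This is so even for systems with one unknown, degree at most ten and Hoffman constant identically equal to one.

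**Keywords** Parametric programming · Hoffman constant · Error bound · Smooth selection · Artin approximation · Ackermann function

**Mathematics Subject Classification** 90C31 · 14P10 · 13B40

## 1 Introduction

Let $T\subset\mathbb R^d$ be open, let $I=\{1,\dots,m\}$, and let $a_i:T\to\mathbb R^n$ and $b_i:T\to\mathbb R$ be real analytic. We consider the system

$$\langle a_i(t),x\rangle+b_i(t)\le 0\quad\text{for all } i\in I. \tag{1}$$

Its residual, its admissible set and its Hoffman constant are

$$f(t,x):=\max_{i\in I}\,[\langle a_i(t),x\rangle+b_i(t)],\qquad K(t):=\{x: f(t,x)\le0\},\qquad \alpha(t):=\inf_{x\notin K(t)}\frac{f(t,x)}{d(x,K(t))}.$$

By Hoffman's theorem [12], $\alpha(t)>0$ whenever $K(t)\ne\emptyset$. For the dependence of $\alpha$ on the data we refer to [4]. Jourani and Zagrodny [14] gave sufficient conditions for

$$\liminf_{t\to t_0}\alpha(t)>0 \tag{2}$$

and derived from (2) the lower semi-continuity and the Lipschitz-like property of $K$. Their argument corrects an approximate solution for each $t$ separately. We ask whether the correction can be made smoothly in $t$, and in particular when (1) has a smooth solution at all. Here a *solution* is a mapping $x(\cdot)$ with $x(t)\in K(t)$ on its domain.

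Call an analytic germ $u$ at $t_0$ an *$N$-solution at $t_0$* if, for some $C$,

$$f(t,u(t))\le C|t-t_0|^N\quad\text{for } t \text{ near } t_0 .$$

This depends only on the Taylor coefficients of $u$ of degree less than $N$. For $k\ge1$ let $\beta(k)$ be the least $N$ with the following property:

$$\text{for every $N$-solution $u$ at $t_0$ there is an analytic solution $v$ near $t_0$ with } v-u=O(|t-t_0|^k). \tag{3}$$

Put $\beta(k)=\infty$ if there is no such $N$. Property (3) is an error bound in which both the residual and the distance are measured by orders of vanishing. Under (2) one might expect $\beta(k)$ to be close to $k$. We prove the following.

- **Finiteness.** The number $\beta(k)$ is always finite, with no assumption on $\alpha$. For polynomial data of degree at most $D$ it has a computable bound depending only on $d,n,m,D,k$ (Theorem 4.2). For such data there is therefore a computable $N=N(d,n,m,D)$ such that $C^N$ solvability implies $C^\infty$ solvability (Corollary 4.3).
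- **One parameter.** If $d=1$, the sets $K(t)$ are nonempty near $t_0$ and (2) holds, then analytic solutions exist near $t_0$ and $\beta(k)\le k+1$ (Theorem 4.5).
- **Ackermannian growth.** Let $A_r$ be the $r$th Ackermann function. For every $r\ge1$ there is a system of $2r+12$ inequalities $\pm x+b_i(t)\le0$, with one unknown, $2r+7$ parameters and polynomials $b_i$ of degree at most $10$, which has a solution of class $C^{2A_r(1)+1}$ near the origin but no $C^\infty$ solution there. Its Hoffman constant equals $1$ near the origin. For another system of the same kind, $\beta(2k+7)>2A_r(k)$ for all $k\ge1$ (Theorem 5.4).

Much is known for linear *equations*. The Artin–Rees lemma gives $\beta(k)\le k+\mathrm{const}$. By Malgrange's theorem [17], equations with analytic coefficients are smoothly solvable when they are formally solvable at each point. For $C^p$ solutions of equations with semialgebraic coefficients see [6,11].

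For inequalities, there is a finiteness principle for selections of a fixed class $C^{p-1,1}$ [10]. Luli and O'Neill [16] showed that $C^p$ solvability cannot in general be described by finitely many linear differential inequalities on the right-hand side. The case of one parameter is studied in [13]. For consistent systems $\pm x+b_i(t)\le 0$, Ilmanen's lemma gives local $C^{1,1}$ solutions, see [9]. We know of no earlier finite-order criterion for $C^\infty$ solvability of (1), and of no comparable lower bound.

The tools are classical. The finiteness of $\beta$ combines the ultraproduct method of [5] with the passage from inequalities to sums of squares that is customary in real analytic geometry [1]. The lower bound translates into linear inequalities the weak computation of Ackermann's function by Petri nets, an idea used by Mayr and Meyer [18].

Section 2 collects facts on power series, and Sect. 3 contains three examples. The positive results are proved in Sect. 4 and the lower bound in Sect. 5.

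## 2 Properties of formal and convergent power series

We write $R[[t]]$ for the ring of formal series in $t=(t_1,\dots,t_d)$ over a field $R$, and $\mathbb R\{t\}$ for the ring of convergent real series. The ideal $(t_1,\dots,t_d)$ is denoted by $\mathfrak m$. For real closed fields, Puiseux series and the Tarski–Seidenberg theorem we refer to [7].

We recall two approximation theorems, see also the survey [23]. The first combines [21] and [2].

**Theorem 2.1** *Let $F$ be a finite family of polynomials in $y=(y_1,\dots,y_p)$ with coefficients in $\mathbb R\{t\}$. For every $c$ there is $M$ such that, whenever $y\in\mathbb R[[t]]^p$ and $F(y)\equiv0 \bmod \mathfrak m^M$, there is $\tilde y\in\mathbb R\{t\}^p$ with $F(\tilde y)=0$ and $\tilde y\equiv y \bmod\mathfrak m^c$.*

Let $G\in R[t,z_1,\dots,z_q]^q$ and $z^0\in R^q$ satisfy

$$G(0,z^0)=0,\qquad \det\partial_zG(0,z^0)\neq0. \tag{4}$$

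There is a unique $z(t)\in R[[t]]^q$ with $z(0)=z^0$ and $G(t,z(t))=0$, and it converges if $R=\mathbb R$. A tuple of series is called *implicit of size at most $N$* if it consists of the first components of such a $z(t)$, with $q\le N$ and $\deg G\le N$.

The second theorem is [3, Theorem 1.10], with elements of the henselization written as implicit functions.

**Theorem 2.2** *Let $R$ be a field, let $F$ be a finite family in $R[t,y]$, and let $y\in R[[t]]^p$ satisfy $F(t,y)=0$. For every $c$ there is an implicit tuple $\tilde y$ with $F(t,\tilde y)=0$ and $\tilde y\equiv y\bmod \mathfrak m^c$.*

An *arc* is an element of $(\tau R[[\tau]])^d$. If $R$ is ordered, the sign of a nonzero series in $\tau$ is the sign of its lowest nonzero coefficient. The next lemma is a known form of curve selection, see [1]. We include the proof because we need it over a non-archimedean field.

**Lemma 2.3** *Let $R$ be real closed, fix an ordering of the fraction field of $R[[t]]$, and let $g_1,\dots,g_p\in R[[t]]$. Then there is an arc $\gamma$ such that $g_i(\gamma)$ has the sign of $g_i$ for every $i$.*

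*Proof* We may assume that all $g_i$ are nonzero. A unit of $R[[t]]$ is its constant term times a square. So it has the sign of that term, both in the ordering and along every arc. For $d=1$ it therefore suffices to take $\gamma=\pm\tau$, according to the sign of $t_1$.

Let $d\ge2$. After a linear change of variables, the lowest homogeneous part of each $g_i$ is nonzero at every coordinate vector. Renumber the variables so that $t_d^2\le t_1^2$ in the ordering, and put $t'=(t_1,\dots,t_{d-1})$. By the Weierstrass preparation theorem we may assume that $g_i=P_i(t_d)$, where $P_i$ is a polynomial over $R[[t']]$. Let $\varepsilon_i$ be the sign of $g_i$. The statement

$$\exists y:\quad y^2\le t_1^2\ \text{ and }\ \operatorname{sign}P_i(y)=\varepsilon_i\ \text{ for all } i$$

holds in the real closure of the ordered field, with $y=t_d$.

By the Tarski–Seidenberg theorem, its truth is determined by the signs of finitely many integer polynomials in $t_1$ and the coefficients of the $P_i$. These are elements of $R[[t']]$, so by induction some arc $\gamma'$ preserves their signs. After the substitution $t'=\gamma'$, the statement thus holds in the real closed field of Puiseux series over $R$. A witness $y$ satisfies $y^2\le(\gamma_1')^2$, so it is zero or has positive order. Replacing $\tau$ by a suitable power of $\tau$ turns $(\gamma',y)$ into the required arc. □

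Finally, fix a nonprincipal ultrafilter on $\mathbb N$. The words "almost all $j$" refer to it. The ultrapower $\mathbb R^*$ of $\mathbb R$ is a real closed field.

A sequence $g_j\in\mathbb R[[t]]$ defines, coefficient by coefficient, a series $[g_j]\in\mathbb R^*[[t]]$, and every element of $\mathbb R^*[[t]]$ arises in this way. This operation respects sums, products and substitution of arcs, since each resulting coefficient involves only finitely many coefficients. For fixed $c$ we have $[g_j]\in\mathfrak m^c$ if and only if $g_j\in\mathfrak m^c$ for almost all $j$.

## 3 Examples of the lack of smooth solutions and of linear error bounds

The first example shows that (2) does not guarantee a smooth solution when $d=2$. It rests on the failure of the lattice property for quadratic forms, compare [15].

**Example 3.1** Consider the four inequalities

$$\max\{0,\ t_1^2-t_2^2\}\le x\le\min\{t_1^2,\ \tfrac13(2t_1+t_2)^2\}.$$

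Since $\frac13(2t_1+t_2)^2-(t_1^2-t_2^2)=\frac13(t_1+2t_2)^2$, every $K(t)$ is nonempty, and $\alpha\equiv1$.

A $C^2$ solution near $0$ would have the form $Q(t)+o(|t|^2)$, where $Q$ is a quadratic form satisfying the same inequalities. From $0\le Q\le t_1^2$ we get $Q=ct_1^2$. The point $(1,0)$ gives $c\ge1$, while the point $(1,-2)$ gives $c\le0$. So there is no such solution. □

The second example shows that two parameters are enough for exponential growth of $\beta$. Condition (2) is not claimed here. The products are modelled on Newman's rational approximation of $|t|$ [19].

**Example 3.2** Consider at $t_0=0$ the system

$$x_1,x_2,x_3\ge0,\qquad t_1x_1\le t_1^2x_2,\qquad t_1x_2\le t_1^2x_3,\qquad t_1^3t_2^{10}x_3\le x_1 .$$

For an analytic solution, let $o_i$ be the order of $x_i$ in $t_1$. It is even or infinite, because $x_i\ge0$. The inequalities for $t_1>0$ give $o_1\ge o_2+1$, $o_2\ge o_3+1$ and $o_1\le o_3+3$. If $o_3$ were finite, parity would give $o_3+4\le o_1\le o_3+3$. Hence zero is the only analytic solution.

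Fix $J\ge1$, put $q_j=2\cdot3^j$ and define

$$P=t_2^4\prod_{j=0}^{J-1}\big(t_1^2+t_2^{4q_j}\big),\qquad Q=\prod_{j=0}^{J-1}\big(t_1^2+t_2^{2q_j}\big).$$

Let $0<|t_2|\le2^{-J}$ and $|t_1|=|t_2|^\ell$ with $\ell>0$. Then $P/Q=\theta|t_2|^{2+\psi(\ell)}$, where $2^{-J}\le\theta\le2^J$ and

$$\psi(\ell)=2+2\sum_{j=0}^{J-1}\big(\min\{\ell,2q_j\}-\min\{\ell,q_j\}\big).$$

The function $\psi$ equals $2$ on $[0,2]$ and $q_J$ on $[q_J,\infty[$. For $j<J$ it equals $2\ell-q_j$ on $[q_j,2q_j]$ and $3q_j$ on $[2q_j,3q_j]$. Thus $\min\{\ell,q_J\}\le\psi(\ell)\le2+\frac32\ell$. It follows that near the origin

$$|t_1|^3t_2^{10}Q^2\le P^2,\qquad P\le\max\{|t_1|,|t_2|^{q_J}\}\,Q .$$

So $(P^2,PQ,Q^2)$ is a $q_J$-solution. Since $Q^2$ has order $4J$, we obtain

$$\beta(4J+1)>2\cdot3^J. \qquad\square$$

This example also bears on Theorem 2.1. Write the six inequalities as $g_i(t,x)\ge0$ and replace them by the equations $g_i=y_i^2+z_i^2$. Nonnegative analytic germs in two variables are sums of two squares [8]. Applying this to $g_i(t,P^2,PQ,Q^2)+C|t|^{q_J}$, we see that the least $M$ in Theorem 2.1 grows at least exponentially in $c$ for these equations. Rond [22] showed that it can grow at least quadratically.

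The last example explains why $I$ has to be finite here, although [14] also treats denumerable systems.

**Example 3.3** Let $\varphi:\mathbb R\to\mathbb R$ have a $2$-Lipschitz derivative, and consider

$$|x-\varphi(q)-\varphi'(q)(t-q)|\le(t-q)^2,\qquad q\in\mathbb Q .$$

The data have degree two, and the supremum of the residuals is $|x-\varphi(t)|$. Hence $\alpha\equiv1$ and $\varphi$ is the only solution. It can be of class $C^N$ and not $C^{N+1}$ for any $N\ge1$. □

## 4 The finiteness of the order of determinacy

We first show that inequalities which hold to higher and higher order yield an identity over $\mathbb R^*$.

**Lemma 4.1** *Let $g_j\in\mathbb R\{t\}$ satisfy $g_j(t)\ge-C_j|t|^j$ near $0$, and put $g=[g_j]$. Then there are $h\ne0$ and $h_1,\dots,h_L$ in $\mathbb R^*[[t]]$ with $h^2g=h_1^2+\dots+h_L^2$.*

*Proof* Otherwise $g$ is not a sum of squares in the fraction field. By the Artin–Schreier theory it is then negative in some ordering. Lemma 2.3 gives an arc $\gamma$ with

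$$g(\gamma)=c\tau^e+\text{higher terms},\qquad c<0.$$

We may truncate $\gamma$ at degree $e$ and write $\gamma=[\gamma_j]$, where the $\gamma_j$ are real polynomial arcs. For almost all $j$ we have $g_j(\gamma_j(\tau))=c_j\tau^e+O(\tau^{e+1})$ with $c_j<0$. On the other hand, $g_j(\gamma_j(\tau))\ge-C_j'\tau^j$ for small $\tau>0$. For $j>e$ this is a contradiction. □

**Theorem 4.2**

(i) *For every system (1) with analytic data, every $t_0\in T$ and every $k\ge1$, the number $\beta(k)$ is finite.*

(ii) *There is a computable function $B$ such that $\beta(k)\le B(d,n,m,D,k)$ at every point, for every system (1) whose data are polynomials of degree at most $D$.*

*Proof* Translations preserve degrees, so we assume $t_0=0$.

(i) Suppose that for each $j$ there is a $j$-solution $u_j$ which is not congruent modulo $\mathfrak m^k$ to any analytic solution. Apply Lemma 4.1, for each $i$, to the sequence $-\langle a_i,u_j\rangle-b_i$. We obtain an integer $L$ and a solution $y=(x,(h_i),(h_{il}))$ over $\mathbb R^*[[t]]$ of the equations

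$$F_i(y):=h_i^2\big(\langle a_i,x\rangle+b_i\big)+\sum_{l=1}^Lh_{il}^2=0,\qquad i\in I, \tag{5}$$

in which $x=[u_j]$ and all $h_i$ are nonzero. Choose $c\ge k$ such that no $h_i$ lies in $\mathfrak m^c$. Write $y=[y_j]$, where the $x$-component of $y_j$ is $u_j$.

System (5) is a fixed finite system over $\mathbb R\{t\}$. Let $M$ be given by Theorem 2.1 for this system and $c$. For almost all $j$ we have $F(y_j)\equiv0\bmod\mathfrak m^M$, and no $h_i$-component of $y_j$ lies in $\mathfrak m^c$. For such a $j$ there is a convergent solution $(v,(\tilde h_i),(\tilde h_{il}))$ of (5) congruent to $y_j$ modulo $\mathfrak m^c$.

The germs $\tilde h_i$ are nonzero, so their zero sets are nowhere dense. By (5) and continuity, $\langle a_i,v\rangle+b_i\le0$ near $0$. Since $v\equiv u_j\bmod \mathfrak m^k$, this contradicts the choice of $u_j$.

(ii) Fix $d,n,m,D,k$. For $N\ge k$ consider the following assertion.

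> $\Phi_N$: For every system with these dimensions and degree at most $D$, and every polynomial $N$-solution $u$ at $0$ of degree at most $N$, there is a solution $v$ near $0$ which is implicit of size at most $N$ and satisfies $v-u=O(|t|^k)$.

This is a first-order sentence about the ordered field $\mathbb R$. Indeed, the system, $u$, $G$ and $z^0$ range over finite-dimensional spaces. Under (4), the requirements on $v$ say that for some $C$ and $\varepsilon>0$, every zero $(t,z)$ of $G$ within distance $\varepsilon$ of $(0,z^0)$ satisfies

$$f(t,(z_1,\dots,z_n))\le0,\qquad |(z_1,\dots,z_n)-u(t)|^2\le C|t|^{2k}.$$

Being an $N$-solution is expressed in the same way. By Tarski's theorem, the truth of $\Phi_N$ can be decided.

Moreover, $\Phi_N$ implies $\beta(k)\le N$, because an $N$-solution may be truncated at degree $N$. So it suffices to prove that some $\Phi_N$ is true. The first such $N$ is then a computable bound $B$.

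Suppose that all $\Phi_j$ are false, and choose for each $j\ge k$ a system and a $j$-solution $u_j$ refuting $\Phi_j$. The data of these systems define polynomials $a_i,b_i$ over $\mathbb R^*$ of degree at most $D$. As in (i), Lemma 4.1 gives a formal solution $y=[y_j]$ of (5), and we choose $c$ as before.

By Theorem 2.2 over $\mathbb R^*$, there is an implicit solution of (5) congruent to $y$ modulo $\mathfrak m^c$. Let it be given by $G$, $z^0$ and $z(t)$. The local ring of $\mathbb R^*[t,z]/(G)$ at $(0,z^0)$ embeds in its completion, which is $\mathbb R^*[[t]]$ by (4). Hence there are polynomial identities

$$E\,F_i=\sum_lE_{il}G_l,\qquad i\in I,\qquad\text{with } E(0,z^0)\ne0. \tag{6}$$

Let $\bar z$ be the Taylor polynomial of $z(t)$ of degree $c-1$. Then

$$\bar z(0)=z^0,\qquad G(t,\bar z)\equiv0 \bmod \mathfrak m^c, \tag{7}$$

and the first components of $\bar z$ are congruent to $y$ modulo $\mathfrak m^c$.

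Relations (4), (6), (7) and this last congruence form a finite list of equations and inequations between elements of $\mathbb R^*$. So they hold for real representatives, for almost all $j$. For such $j$, the real implicit function is congruent to $\bar z_j$ modulo $\mathfrak m^c$ by (4) and (7). By (6), its first components solve (5) for the $j$th system.

As in (i), for almost all $j$ its $x$-component is a solution of the $j$th system congruent to $u_j$ modulo $\mathfrak m^k$. Its size is bounded independently of $j$. For large $j$ this contradicts the choice of $u_j$. □

Linearity in $x$ has played no essential role so far. It is used now, to join local solutions.

**Corollary 4.3** *For a system (1) with analytic data the following are equivalent:*

(a) *there is a $C^\infty$ solution on $T$;*

(b) *for every $N$ there is a $C^N$ solution on $T$;*

(c) *for every $N$ and every $t_0\in T$ there is an $N$-solution at $t_0$;*

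(d) *there is an analytic solution near every point of $T$.*

*If the data are polynomials of degree at most $D$, it suffices to require (b) or (c) for the single value $N=B(d,n,m,D,1)$. If, moreover, their coefficients are rational and $T$ is a semialgebraic set defined over $\mathbb Q$, then (a) is decidable.*

*Proof* Clearly (a) implies (b). The Taylor polynomial of degree $N$ of a $C^N$ solution is an $N$-solution, so (b) implies (c) for each $N$. Theorem 4.2 with $k=1$ shows that (c) implies (d), and that the stated value of $N$ suffices for polynomial data. Since every $K(t)$ is convex, a smooth partition of unity gives (a) from (d).

For fixed $N$, condition (c) is a first-order sentence, and Tarski's theorem gives the last assertion. □

**Remark 4.4** Theorem 4.2(i) remains true when $x$ ranges over a Banach space $X$, the $a_i$ are analytic mappings into $X^*$, and $u$ is a polynomial mapping. Indeed, the vectors $(\langle a_i(\cdot),x\rangle)_{i\in I}$, $x\in X$, generate a submodule of $\mathbb R\{t\}^m$. This ring is Noetherian, so finitely many of them suffice, say those of $x_1,\dots,x_n$.

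Given $u$, choose $\xi_l\in\mathbb R\{t\}$ with $\langle a_i,u\rangle=\sum_l\xi_l\langle a_i,x_l\rangle$ for all $i$. Apply the theorem to the system in the unknowns $\xi_l$. If $\xi'$ is the resulting solution, then $v=u+\sum_l(\xi_l'-\xi_l)x_l$ is as required.

With one parameter, condition (2) gives the expected error bound.

**Theorem 4.5** *Let $d=1$ and let the data of (1) be analytic. Assume that $K(t)\neq\emptyset$ near $t_0$ and that (2) holds. Then there is an analytic solution near $t_0$. Moreover, $\beta(k)\le k$ for even $k$ and $\beta(k)\le k+1$ for odd $k$.*

*Proof* Let $t_0=0$, let $k\ge0$ be even and let $u$ be a $k$-solution. We construct a $(k+2)$-solution congruent to $u$ modulo $t^k$. Repeating this step and applying Theorem 4.2 gives an analytic solution congruent to $u$ modulo $t^k$. All assertions follow, since every germ is a $0$-solution and $\beta$ is nondecreasing.

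Put $\rho_i=\langle a_i,u\rangle+b_i$. If $\rho_i$ has order less than $k$, then $\rho_i\le Ct^k$ forces an even order and a negative leading coefficient. Such an inequality remains satisfied near $0$ after any change of $u$ by $O(t^k)$. For the other indices, which form a set $I'$, write $\rho_i=t^kr_i$. Define

$$P:=\{h\in\mathbb R^n:\langle a_i(0),h\rangle+r_i(0)\le0\ \ \forall i\in I'\}.$$

By (2), for small $t\ne0$ there are $x(t)\in K(t)$ with $x(t)-u(t)=O(t^k)$. Any cluster point of $(x(t)-u(t))/t^k$ lies in $P$, so $P\ne\emptyset$. Take $h_0$ in the relative interior of $P$, and let $J\subset I'$ be the set of indices active at $h_0$. These constraints hold with equality on all of $P$.

The germ $u_1=u+t^kh_0$ is a $(k+1)$-solution, and

$$\langle a_i,u_1\rangle+b_i=c_it^{k+1}+O(t^{k+2}),\qquad i\in J.$$

By (2) again, there are $\tilde x(t)\in K(t)$ with $\tilde x(t)-u_1(t)=O(|t|^{k+1})$. Let $h_\pm$ be cluster points of $(\tilde x(t)-u_1(t))/|t|^{k+1}$ as $t\to0^\pm$. Since $k+1$ is odd,

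$$\langle a_i(0),h_+\rangle+c_i\le0,\qquad \langle a_i(0),h_-\rangle-c_i\le0,\qquad i\in J. \tag{8}$$

Adding them shows that $h_0+\varepsilon(h_++h_-)\in P$ for small $\varepsilon>0$. Hence $\langle a_i(0),h_++h_-\rangle=0$ for $i\in J$, and both inequalities in (8) are equalities.

Put $u_2=u_1+t^{k+1}h_+$. The left-hand sides of (1) at $u_2$ are $O(t^{k+2})$ for $i\in J$, and are nonpositive near $0$ for $i\notin J$. So $u_2$ is a $(k+2)$-solution. □

The loss of one order cannot be avoided for odd $k$, as the system $x\ge t^k$, $x\ge-t^k$ shows with $u=0$.

## 5 Ackermannian growth for systems with Hoffman constant one

The Ackermann functions are defined by

$$A_0(k)=k+1,\qquad A_{j+1}(k)=\underbrace{A_j\circ\dots\circ A_j}_{k+1}\,(1).$$

Thus $A_2(k)=2k+3$, $A_3(k)=2^{k+3}-3$, and $A_4$ grows like a tower of exponentials. The function $r\mapsto A_r(r)$ has no primitive recursive majorant [20]. The same is true of $r\mapsto A_r(1)$, because $A_{r+1}(1)=A_r(A_r(1))\ge A_r(r)$.

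Fix $r\ge1$. We use the $r+2$ parameters $t=(\eta,\zeta_0,\dots,\zeta_r)$ and put $Y=\eta^2$, $Z_j=\zeta_j^2$. The $r+3$ unknowns are $\xi=(w,w_0,\dots,w_{r-1},p_+,p_-)$. Consider the system

$$w\ge0,\qquad w_j\ge0\quad(0\le j<r),\qquad p_\pm\ge0,\qquad \pm\eta\,p_\pm\ge0, \tag{9}$$

$$Y(Z_j-Y)\,w_j\le w\qquad(0\le j<r), \tag{10}$$

$$(Y-Z_0)\,w\le Y\sum_{j=0}^{r-1}Z_{j+1}w_j+p_++p_- . \tag{11}$$

It consists of $2r+6$ inequalities with coefficients of degree at most $4$.

**Proposition 5.1** *The only analytic solution of (9)–(11) near the origin is zero.*

*Proof* By (9), $p_+$ vanishes for $\eta<0$ and $p_-$ vanishes for $\eta>0$. So both germs are zero.

Given a listing of the variables, call the *leading term* of a nonzero germ the term whose exponent vector is lexicographically least. Leading terms multiply. A nonnegative germ has a positive leading coefficient: divide by the largest power of the first variable that divides it, let this variable decrease to $0$, and repeat with the next variable.

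For $0\le j<r$ let $\nu_j(g)$ be the lexicographically least vector of exponents of $(\zeta_r,\dots,\zeta_{j+1})$ that occurs in $g$, and put $\nu_j(0)=\infty$. For every listing that begins with $\zeta_r,\dots,\zeta_{j+1}$, this is the initial part of the leading exponent. We claim that

$$\nu_j(w_j)\ge\nu_j(w). \tag{12}$$

Use the listing $\zeta_r,\dots,\zeta_{j+1},\eta,\zeta_j,\dots,\zeta_0$. The leading term of $Z_j-Y$ is then $Z_j$. If (12) failed, the leading term of $Y(Z_j-Y)w_j$ would have a positive coefficient and would precede every term of $w$. So $w-Y(Z_j-Y)w_j$ would have a negative leading coefficient, contrary to (10).

Suppose that $w\ne0$. By (12),

$$\nu_j(YZ_{j+1}w_j)>\nu_j(w)=\nu_j\big((Y-Z_0)w\big),\qquad 0\le j<r.$$

Now use the listing $\zeta_r,\dots,\zeta_0,\eta$, for which the leading term of $Y-Z_0$ is $Y$. The leading term of $(Y-Z_0)w$ has a positive coefficient and precedes every term on the right-hand side of (11). This contradicts (11). Hence $w=0$, and (12) gives $w_j=0$ for all $j$. □

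**Proposition 5.2** *Let $k\ge1$ and $L=A_r(k)$. Then (9)–(11) has a solution $\xi^{(k)}$ on $\mathbb R^{r+2}$ with the following properties:*

- *$w$ and the $w_j$ are finite sums of nonconstant monomials in $Y,Z_0,\dots,Z_r$;*
- *$Y^kZ_r$ is one of the summands of $w$;*
- *$p_\pm=(\max\{\pm\eta,0\})^{2L+2}$.*

*In particular, $\xi^{(k)}$ is of class $C^{2L+1}$ and $\xi^{(k)}(0)=0$.*

*Proof* A *position* is a pair consisting of a state in $\{*,0,\dots,r-1\}$ and a nonconstant monomial $\mu$ in $Y,Z_0,\dots,Z_r$. We allow the following moves, whenever the result is a position:

$$\begin{aligned}
&\text{(a)}\quad (*,\mu)\to(*,\mu Y/Z_0), &\qquad&\text{(b)}\quad (*,\mu)\to(j,\mu/Z_{j+1}),\\
&\text{(c)}\quad (j,\mu)\to(j,\mu Z_j/Y), &&\text{(d)}\quad (j,\mu)\to(*,\mu YZ_j).
\end{aligned}$$

We claim that for $0\le j\le r$, $e\ge1$ and every monomial $M$ in $Z_0,\dots,Z_r$, including $M=1$, there is a path

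$$\text{from }\ (*,Y^eZ_jM)\ \text{ to }\ (*,Y^{A_j(e)}M).$$

For $j=0$ use (a). Assume the claim for some $j<r$ and start from $(*,Y^eZ_{j+1}M)$. One move (b), then $e$ moves (c) and one move (d) lead to $(*,YZ_j^{e+1}M)$. Applying the claim for $j$ exactly $e+1$ times leads to $(*,Y^{A_{j+1}(e)}M)$. This proves the claim.

Fix a path from $(*,Y^kZ_r)$ to $(*,Y^L)$. Let $w$ be the sum of the monomials at the places of the path with state $*$, and let $w_j$ be the corresponding sum for the state $j$. Define $p_\pm$ as in the statement. Then (9) holds.

Let $\mu$ and $\mu'$ be the monomials at two consecutive places. If $\mu$ has state $j$, then $YZ_j\mu=Y^2\mu'$ for a move (c), and $YZ_j\mu=\mu'$ for a move (d). Distinct places have distinct successors, and all monomials are nonnegative functions. Summing gives $YZ_jw_j\le Y^2w_j+w$, which is (10).

If $\mu$ has state $*$, then $Y\mu=Z_0\mu'$ for a move (a), and $Y\mu=YZ_{j+1}\mu'$ for a move (b). Only the last place has no successor. Hence

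$$Yw\le Z_0w+Y\sum_jZ_{j+1}w_j+Y^{L+1}.$$

Since $Y^{L+1}=p_++p_-$, this is (11). □

It remains to make the Hoffman constant equal to one. To any system $\langle a_i(t),\xi\rangle+b_i(t)\le0$ in $\xi\in\mathbb R^n$ we associate its *scalar form*. This has one unknown $x\in\mathbb R$, the parameters $(t,\lambda,\sigma,s)\in T\times\mathbb R\times\mathbb R\times\mathbb R^n$, and the $m+6$ inequalities

$$|x|\le\lambda^2(\sigma^2+|s|^2), \tag{13}$$

$$|x|\le\sigma^2+\lambda^4|s|^2,\qquad |x|\le|s|^2+\lambda^4\sigma^2, \tag{14}$$

$$x+\lambda^2\sigma^2b_i(t)\le|s-\sigma a_i(t)|^2+\lambda^4\sigma^2,\qquad i\in I. \tag{15}$$

Every coefficient of $x$ is $\pm1$. So whenever the admissible set is nonempty, it is a compact interval, the residual outside it equals the distance to it, and the Hoffman constant is $1$.

**Lemma 5.3**

(i) *If $\xi\in K(t)$ and $|\xi|\le2$, then $x=\lambda^2\sigma\langle\xi,s\rangle$ satisfies (13)–(15) for all $\lambda,\sigma,s$.*

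(ii) *Let $x$ be an analytic solution of (13)–(15) near the origin. Let $\xi_l(t)$ be the coefficient of $\lambda^2\sigma s_l$ in its expansion in powers of $(\lambda,\sigma,s)$. Then $\xi$ is an analytic solution of the original system near $0$.*

*Proof* (i) Inequalities (13) and (14) follow from $|x|\le2\lambda^2|\sigma||s|$. Moreover,

$$x+\lambda^2\sigma^2b_i=\lambda^2\sigma^2\big(\langle a_i,\xi\rangle+b_i\big)+\lambda^2\sigma\langle\xi,s-\sigma a_i\rangle\le2\lambda^2|\sigma|\,|s-\sigma a_i|,$$

which gives (15).

(ii) By (13), every monomial of $x$ has degree at least two in $\lambda$ and degree at least two in $(\sigma,s)$. Therefore

$$Q_t(\sigma,s):=\lim_{\lambda,\varepsilon\to0}\frac{x(t,\lambda,\varepsilon\sigma,\varepsilon s)}{\lambda^2\varepsilon^2}$$

is a quadratic form whose coefficients are analytic in $t$. From (14) we get $Q_t(0,s)=0$ and $Q_t(\sigma,0)=0$. Thus $Q_t(\sigma,s)=\sigma\langle\xi(t),s\rangle$.

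Put $\sigma=\varepsilon$ and $s=\varepsilon a_i(t)$ in (15), divide by $\lambda^2\varepsilon^2$ and pass to the limit. This gives $\langle a_i(t),\xi(t)\rangle+b_i(t)\le0$. □

**Theorem 5.4** *For every $r\ge1$ there are two systems of $2r+12$ inequalities $\pm x+b_i\le0$, with one unknown and $2r+7$ parameters, where the $b_i$ are integer polynomials of degree at most $10$. Near the origin, both have nonempty admissible sets and Hoffman constant identically $1$. Moreover:*

(i) *the first has a solution of class $C^{2A_r(1)+1}$ near the origin, but no $C^\infty$ solution in any neighborhood of the origin;*

(ii) *the second has the solution $x=0$ and satisfies, at the origin, $\beta(2k+7)>2A_r(k)$ for every $k\ge1$.*

*Proof* (i) In (9)–(11) replace $w\ge0$ by $w\ge YZ_r$. By Proposition 5.1 the new system has no analytic solution near $0$. By Proposition 5.2 it has the solution $\xi^{(1)}$, and $|\xi^{(1)}|\le2$ near $0$.

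Take its scalar form. It has $(r+2)+2+(r+3)=2r+7$ parameters and $2r+12$ inequalities, and its data have degree at most $10$. By Lemma 5.3(i), $\lambda^2\sigma\langle\xi^{(1)}(t),s\rangle$ is a solution of class $C^{2A_r(1)+1}$ near the origin. In particular, the admissible sets there are nonempty and $\alpha=1$. By Lemma 5.3(ii) there is no analytic solution near the origin. By Corollary 4.3 there is no $C^\infty$ solution either.

(ii) Take the scalar form of (9)–(11) itself, which has the solution $0$. Let $k\ge1$ and $L=A_r(k)$. The function $\lambda^2\sigma\langle\xi^{(k)}(t),s\rangle$ is a solution near the origin. Deleting the two terms that contain $p_\pm$ changes it by a quantity of order $2L+6$. So the remaining polynomial $u$ is a $(2L+6)$-solution.

The polynomial $u$ contains the monomial $\lambda^2\sigma s_1Y^kZ_r$, of degree $2k+6$, with a positive coefficient. By Lemma 5.3(ii) and Proposition 5.1, this monomial occurs in no analytic solution. Hence $\beta(2k+7)>2L+6$. □

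**Corollary 5.5** *Let $N^*(d,n,m,D)$ be the least $N$ such that every system (1) with polynomial data of degree at most $D$ which has a $C^N$ solution near a point also has a $C^\infty$ solution near that point. Then $N^*$ is finite and has a computable majorant, but it has no primitive recursive majorant. The last assertion remains true for systems with $n=1$, $D=10$ and Hoffman constant identically one near the point.*

*Proof* Corollary 4.3 gives $N^*(d,n,m,D)\le B(d,n,m,D,1)$. Theorem 5.4(i) gives

$$N^*(2r+7,\,1,\,2r+12,\,10)>2A_r(1)+1,$$

using only systems with $\alpha\equiv1$ near the origin. □

The proof of Theorem 4.2 gives no explicit formula for $B$, and we do not know whether $N^*$ has an upper bound of Ackermannian size. Corollary 5.5 concerns the order of smoothness only. It gives no lower bound on the time needed to decide smooth solvability by other methods.

## References

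1. Andradas, C., Bröcker, L., Ruiz, J.M.: Constructible Sets in Real Geometry. Springer, Berlin (1996)
2. Artin, M.: On the solutions of analytic equations. Invent. Math. **5**, 277–291 (1968)
3. Artin, M.: Algebraic approximation of structures over complete local rings. Publ. Math. IHÉS **36**, 23–58 (1969)
4. Azé, D., Corvellec, J.-N.: On the sensitivity analysis of Hoffman constants for systems of linear inequalities. SIAM J. Optim. **12**, 913–927 (2002)
5. Becker, J., Denef, J., Lipshitz, L., van den Dries, L.: Ultraproducts and approximation in local rings I. Invent. Math. **51**, 189–203 (1979)
6. Bierstone, E., Campesato, J.-B., Milman, P.D.: $C^m$ solutions of semialgebraic or definable equations. Adv. Math. **385** (2021)
7. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
8. Bochnak, J., Risler, J.-J.: Le théorème des zéros pour les variétés analytiques réelles de dimension 2. Ann. Sci. École Norm. Sup. (4) **8**, 353–363 (1975)
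9. Fathi, A., Zavidovique, M.: Ilmanen's lemma on insertion of $C^{1,1}$ functions. Rend. Semin. Mat. Univ. Padova **124**, 203–219 (2010)
10. Fefferman, C., Israel, A., Luli, G.K.: Finiteness principles for smooth selection. Geom. Funct. Anal. **26**, 422–477 (2016)
11. Fefferman, C., Luli, G.K.: Solutions to a system of equations for $C^m$ functions. Rev. Mat. Iberoam. **37**, 911–963 (2021)
12. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
13. Jiang, F., Luli, G.K.: Smooth solutions to systems of linear inequalities on $\mathbb R$. arXiv:2606.22805 (2026)
14. Jourani, A., Zagrodny, D.: The positiveness of lower limits of the Hoffman constant in parametric polyhedral programs. J. Glob. Optim., DOI 10.1007/s10898-011-9729-7 (2011)
15. Kadison, R.V.: Order properties of bounded self-adjoint operators. Proc. Am. Math. Soc. **2**, 505–510 (1951)
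16. Luli, G.K., O'Neill, K.: On $C^m$ solutions to systems of linear inequalities. Adv. Math. **422** (2023)
17. Malgrange, B.: Ideals of Differentiable Functions. Oxford University Press, London (1966)
18. Mayr, E.W., Meyer, A.R.: The complexity of the finite containment problem for Petri nets. J. ACM **28**, 561–576 (1981)
19. Newman, D.J.: Rational approximation to $|x|$. Michigan Math. J. **11**, 11–14 (1964)
20. Péter, R.: Recursive Functions. Academic Press, New York (1967)
21. Pfister, G., Popescu, D.: Die strenge Approximationseigenschaft lokaler Ringe. Invent. Math. **30**, 145–174 (1975)
22. Rond, G.: Sur la linéarité de la fonction de Artin. Ann. Sci. École Norm. Sup. (4) **38**, 979–988 (2005)
23. Rond, G.: Artin approximation. J. Singul. **17**, 108–192 (2018)
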